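# A Short Proof for Accelerated SVRG: Relaxation, Composite Objectives, and Reused Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main convergence theorem of Kulunchakov and Mairal (2020), which concerns an accelerated SVRG method for composite finite sums with perturbed gradients. After a homothety centered at the anchor point, an iteration of this method is an ordinary proximal gradient step, over-relaxed by the factor $5/3$. One proximal gradient inequality, used at one point, then replaces the estimate sequence. It gives the original constants for all admissible step sizes, with or without strong convexity.

The published statement needs two corrections, and we show by examples that both are necessary. The guarantee holds at the anchor point rather than at the last iterate. Moreover, reusing a noisy anchor gradient creates a bias that the original proof omits. The same change of variable controls this bias, at the cost of a factor three in the noise term.

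## 1. Introduction

This paper is about the minimization of a regularized finite sum,

$$
\min_{x\in\mathbb R^p}\ \big\{F(x)=f(x)+\psi(x)\big\}\qquad\text{with}\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}
$$

Each $f_i$ is convex and $L_i$-smooth, $f$ is $\mu$-strongly convex with $\mu\ge0$, and $\psi$ is proper, closed and convex. We fix a minimizer $x^\star$ and write $F^\star=F(x^\star)$. Indices are sampled with probabilities $q_i>0$, and we set $L_Q=\max_i L_i/(nq_i)$ and $\rho_Q=1/(n\min_i q_i)$.

Gradients may be perturbed, as happens with data augmentation. Each oracle call uses a new independent seed and returns an unbiased estimate $\tilde\nabla f_i(x)$ of $\nabla f_i(x)$, with variance at most $\sigma_i^2\le\tilde\sigma^2$. The law of the perturbation may depend arbitrarily on $x$.

For this setting, Kulunchakov and Mairal (2020) proposed the method recalled in Section 2. It has iterates $x_k$ and $v_k$, anchor points $\tilde x_k$, and parameters $\eta_k,\gamma_k,\delta_k$. Their main result (Theorem 18, in their Section 4.2) assumes

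$$
\eta_k\le\min\left(\frac1{3L_Q},\frac1{15\gamma_kn}\right)\qquad\text{for all }k\ge1. \tag{2}
$$

With $\Gamma_k=\prod_{t=1}^k(1-\delta_t)$ and $N=3\rho_Q\tilde\sigma^2$, its proof concludes that

$$
\mathbb E\Big[F(\tilde x_k)-F^\star+\frac{\gamma_k}2\|v_k-x^\star\|^2\Big]\le\Gamma_k\left(F(x_0)-F^\star+\frac{\gamma_0}2\|x_0-x^\star\|^2+\frac Nn\sum_{t=1}^k\frac{\eta_t}{\Gamma_t}\right). \tag{3}
$$

This bound combines the optimal complexity for finite sums with the optimal dependence on the noise. It is obtained by building a stochastic estimate sequence in the sense of Nesterov (2004), computing a recursion for its minimum value, and comparing that value with the objective by induction.

With exact gradients, several simpler analyses of related methods have followed Katyusha (Allen-Zhu, 2017). They include MiG (Zhou et al., 2018), Varag (Lan et al., 2019), and the reduction to online learning of Joulani et al. (2020). Closest to ours are the one-iteration Lyapunov arguments for loopless Katyusha (Kovalev et al., 2020; Qian et al., 2021) and ANITA (Li, 2021). Errors in the anchor gradient have been handled by assuming bounded iterates and decaying errors (Babanezhad et al., 2015), or by mini-batching (Lan et al., 2019). We know of no other proof of (3).

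Our contributions are as follows.

- **A direct proof.** We derive (3) from a single proposition, for the same algorithm and under the same conditions (2). The original proof treats the gradient estimator as conditionally unbiased. Under that premise, which holds in particular when $\tilde\sigma=0$, we obtain the same constant $N=3\rho_Q\tilde\sigma^2$.
- **Control of the bias.** With perturbations the premise fails, because one noisy anchor gradient serves for many iterations. One more lemma gives (3) with $N=9\rho_Q\tilde\sigma^2$, without any additional assumption.
- **Necessity of the corrections.** The theorem cannot be proved exactly as printed. Its statement has $F(x_k)$ where its proof has $F(\tilde x_k)$, and the version with $x_k$ is false even without noise. With noise, (3) itself is false for $N=3\rho_Q\tilde\sigma^2$.

Section 2 presents the change of variable, Section 3 proves the theorem, and Section 4 compares the proof with earlier ones. The only external results we use are the textbook facts (F1)–(F3) of Appendix A. The counterexamples are in Appendix B.

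## 2. Acceleration as a Relaxed Proximal Gradient Step

We first recall the method, and then rewrite one of its iterations.

### 2.1 The Accelerated Random-SVRG Algorithm

Choose $x_0\in\operatorname{dom}\psi$, a positive $\gamma_0\ge\mu$, and deterministic step sizes $\eta_k>0$ satisfying (2). Write $\tilde\nabla f=\frac1n\sum_i\tilde\nabla f_i$.

> **Algorithm 1** (Kulunchakov and Mairal, 2020, Algorithm 4). Set $\tilde x_0=v_0=x_0$ and $\bar z_0=\tilde\nabla f(x_0)$. For $k\ge1$:
>
> 1. Solve $\gamma_k=(1-\delta_k)\gamma_{k-1}+\delta_k\mu$ and $\delta_k=\sqrt{5\eta_k\gamma_k/(3n)}$.
> 2. Set $y_{k-1}=\theta_kv_{k-1}+(1-\theta_k)\tilde x_{k-1}$, where $\theta_k=\frac{3n\delta_k-5\mu\eta_k}{3-5\mu\eta_k}$.
> 3. Draw $i_k$ and set $g_k=\frac1{nq_{i_k}}\big(\tilde\nabla f_{i_k}(y_{k-1})-\tilde\nabla f_{i_k}(\tilde x_{k-1})\big)+\bar z_{k-1}$.
> 4. Set $x_k=\operatorname{Prox}_{\eta_k\psi}[y_{k-1}-\eta_kg_k]$.
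> 5. Set $v_k=\big(1-\frac{\mu\delta_k}{\gamma_k}\big)v_{k-1}+\frac{\mu\delta_k}{\gamma_k}y_{k-1}+\frac{\delta_k}{\gamma_k\eta_k}(x_k-y_{k-1})$.
> 6. Toss an independent coin. With probability $1/n$, *refresh* the anchor: $\tilde x_k=x_k$ and $\bar z_k=\tilde\nabla f(x_k)$. Otherwise, $\tilde x_k=\tilde x_{k-1}$ and $\bar z_k=\bar z_{k-1}$.

### 2.2 A Change of Variable

Fix $k$ and drop it from $\eta_k,\gamma_k,\delta_k,\theta_k,i_k,g_k,x_k$. Write $w=\tilde x_{k-1}$, $v=v_{k-1}$, $y=y_{k-1}$, and

$$
\alpha=n\delta,\qquad\beta=\frac{\mu\delta}\gamma,\qquad u=(1-\beta)v+\beta y .
$$

Condition (2) says that $\eta L_Q\le\frac13$ and $\alpha\le\frac13$. Steps 1 and 2 give

$$
\alpha^2=\tfrac53n\eta\gamma,\qquad\gamma(1-\beta)=(1-\delta)\gamma_{k-1},\qquad\theta=\frac{\alpha(1-\beta)}{1-\alpha\beta}, \tag{4}
$$

where the last identity uses $\alpha\beta=\frac53\mu\eta$. In particular, $\beta\in[0,1)$.

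**Interpretation with a homothety.** Let $H(a)=\alpha a+(1-\alpha)w$. Step 2 reads $(1-\alpha\beta)(y-w)=\alpha(1-\beta)(v-w)$, that is, $y-w=\alpha(u-w)$. Step 5 reads $\alpha(v_k-u)=\frac53(x-y)$. Therefore,

$$
\boxed{\,H(u)=y\qquad\text{and}\qquad H(v_k)=y^+:=y+\tfrac53(x-y).\,} \tag{5}
$$

Seen through $H$, the move from $u$ to $v_k$ is the proximal gradient step from $y$ to $x$, lengthened by the factor $5/3$.

**The gradient estimator.** We decompose

$$
g=\nabla h(y)+b+\zeta,\qquad\text{where}\qquad h(a)=\frac{f_i(a)-\langle\nabla f_i(w),a\rangle}{nq_i}+\langle\nabla f(w),a\rangle .
$$

Here $b=\bar z_{k-1}-\nabla f(w)$ is the error of the stored gradient, and $\zeta$ is the difference of the two new perturbations, divided by $nq_i$. The function $h$ is convex and $L_Q$-smooth. So is $f$, since $\frac1n\sum_iL_i\le L_Q$.

The past (everything before iteration $k$) determines $w$, $y$ and $b$. Given the past, $\nabla h(y)$ has mean $\nabla f(y)$. Given the past and $i$, the vector $\zeta$ has mean zero. Thus $b$ is the conditional bias of $g$. To measure the noise, set

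$$
\sigma_Q^2=\frac1n\sum_{i=1}^n\frac{\sigma_i^2}{nq_i},\qquad\bar\sigma^2=\frac1n\sum_{i=1}^n\sigma_i^2,\qquad\sigma^2=\max(\sigma_Q^2,\bar\sigma^2)\le\rho_Q\tilde\sigma^2 .
$$

Since the seeds are independent and $q_i\le1$,

$$
\mathbb E\|b\|^2\le\frac{\bar\sigma^2}n\qquad\text{and}\qquad\mathbb E\|b+\zeta\|^2\le\frac{\bar\sigma^2}n+2\sigma_Q^2\le3\sigma_Q^2 . \tag{6}
$$

All iterates are square integrable, because exact gradients and proximal operators are Lipschitz and the perturbations have bounded variance.

## 3. Convergence Analysis

The step $y\mapsto y^+$ satisfies a descent inequality, and it is non-expansive. Section 3.1 uses the first property to replace the whole estimate sequence argument. Section 3.2 uses the second to control the bias.

### 3.1 One-Step Inequality

Let $T_k$ be the left side of (3). Set $y^\star=H(x^\star)$, and let $P(a)=\operatorname{Prox}_{\eta\psi}[a-\eta\nabla f(a)]$ be the exact proximal gradient step.

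**Proposition 1 (Descent of the relaxed step).** *For all $k\ge1$,*

$$
T_k\le(1-\delta_k)T_{k-1}+\frac{3\sigma_Q^2\eta_k}n+B_k,\qquad\text{where}\qquad B_k=\frac1n\mathbb E\langle b,y^\star-P(y)\rangle .
$$

**Proof.** Let $e=g-\nabla f(y)$ and $\ell(a)=f(y)+\langle\nabla f(y),a-y\rangle+\psi(a)$. By (F1) and (F3),

$$
f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac{\|x-y\|^2}{6\eta},\qquad\psi(x)\le\psi(y^\star)+\Big\langle\frac{y-x}\eta-g,\,x-y^\star\Big\rangle .
$$

We add these inequalities, complete the square, and use (5) and (4):

$$
\begin{aligned}
F(x)-\ell(y^\star)-\langle e,y^\star-x\rangle
&\le\frac1\eta\Big(\langle y-x,y-y^\star\rangle-\frac56\|y-x\|^2\Big)\\
&=\frac3{10\eta}\big(\|y-y^\star\|^2-\|y^+-y^\star\|^2\big)\\
&=\frac{n\gamma}2\big(\|u-x^\star\|^2-\|v_k-x^\star\|^2\big).
\end{aligned}
$$

Let $D=f(w)-f(y)-\langle\nabla f(y),w-y\rangle\ge0$. Convexity of $\ell$ and of the squared norm, together with strong convexity of $f$, gives

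$$
\begin{aligned}
\ell(y^\star)&\le\alpha\Big(F^\star-\frac\mu2\|y-x^\star\|^2\Big)+(1-\alpha)\big(F(w)-D\big),\\
\gamma\|u-x^\star\|^2&\le(1-\delta)\gamma_{k-1}\|v-x^\star\|^2+\delta\mu\|y-x^\star\|^2 .
\end{aligned}
$$

On substitution, the terms in $\|y-x^\star\|^2$ cancel. Since $1-\alpha\ge\frac23$,

$$
\begin{aligned}
F(x)-F^\star+\frac{n\gamma}2\|v_k-x^\star\|^2\le{}&(1-\alpha)\big(F(w)-F^\star\big)+(1-\delta)\frac{n\gamma_{k-1}}2\|v-x^\star\|^2\\
&+\langle e,y^\star-x\rangle-\tfrac23D .
\end{aligned} \tag{7}
$$

It remains to bound the last line in expectation. The vectors $\nabla h(y)-\nabla f(y)$ and $b+\zeta$ are orthogonal in $L^2$. Bounding a variance by a second moment, and using (6) and (F1), we get

$$
\mathbb E\|e\|^2\le\sum_{j=1}^n\frac{\mathbb E\|\nabla f_j(y)-\nabla f_j(w)\|^2}{n^2q_j}+3\sigma_Q^2\le2L_Q\,\mathbb ED+3\sigma_Q^2 .
$$

Moreover, $\|P(y)-x\|\le\eta\|e\|$ by (F3), and $y^\star-P(y)$ is determined by the past. Hence

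$$
\mathbb E\langle e,y^\star-x\rangle\le\mathbb E\langle e,y^\star-P(y)\rangle+\eta\,\mathbb E\|e\|^2\le nB_k+\tfrac23\mathbb ED+3\eta\sigma_Q^2 .
$$

Now take expectations in (7), divide by $n$, and add $(1-\frac1n)\mathbb E[F(w)-F^\star]$ to both sides. By Step 6, the left side becomes $T_k$. On the right, $\mathbb E[F(w)-F^\star]$ has coefficient $\frac{1-\alpha}n+1-\frac1n=1-\delta$. ∎

For a conditionally unbiased estimator, $B_k=0$, and unrolling Proposition 1 already proves (3) with the original constant.

### 3.2 Robustness to the Reused Noise

In general, $b$ is centered when it is drawn, but it then influences $y$, so $B_k$ need not vanish. We measure this influence with a noise-free copy of the run, restarted at each refresh.

Set $v_0'=v_0$. At iteration $k$, obtain $v_k'$ from $v_{k-1}'$ by Steps 2–5, with the same anchor $w$ and the same index $i$, but with exact gradients. If the anchor is then refreshed, reset $v_k'=v_k$. Primes denote the quantities of this copy; for instance, $g'=\nabla h(y')$.

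**Lemma 2 (Stability of the relaxed step).** *Let $S_k=\frac{\gamma_k}4\mathbb E\|v_k-v_k'\|^2$. For all $k\ge1$,*

$$
B_k+S_k\le(1-\delta_k)S_{k-1}+\frac{6\sigma^2\eta_k}n .
$$

**Proof.** Let $r=(\mathbb E\|y-y'\|^2)^{1/2}$, $s=\sigma/\sqrt n$, and $c=\frac\gamma{4\alpha^2}=\frac3{20n\eta}$. We have $y-y'=\theta(v-v')$. By (4), $\theta^2\le\alpha^2(1-\beta)$, because $(1-\alpha\beta)^2\ge1-2\alpha\beta\ge1-\beta$. Thus

$$
cr^2\le(1-\delta)S_{k-1}. \tag{8}
$$

Condition on all coins and indices, and on $(\tilde x_\tau,v_\tau)$, where $\tau<k$ is the time of the last refresh ($\tau=0$ if there is none). This fixes $y^\star$ and $y'$, while $b$ remains centered. Since $P$ is non-expansive by (F2) and (F3),

$$
B_k=\frac1n\mathbb E\langle b,P(y')-P(y)\rangle\le\frac{rs}n . \tag{9}
$$

Next, with the non-expansive map $R=2\operatorname{Prox}_{\eta\psi}-I$, the relaxed step can be written

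$$
y^+=\tfrac56R(y-\eta g)+\tfrac16(y-5\eta g),
$$

and likewise for the copy. For $t\in\{\eta,5\eta\}$ we have $t\le2/L_Q$, so $I-t\nabla h$ is non-expansive by (F2). As $\zeta$ is centered given the past and $i$, Cauchy–Schwarz and (6) yield

$$
\mathbb E\|(y-tg)-(y'-tg')\|^2\le r^2+2trs+3t^2\sigma^2 .
$$

We average these two bounds with weights $\frac56$ and $\frac16$. By (5) and the reset rule,

$$
S_k=\Big(1-\frac1n\Big)c\,\mathbb E\|y^+-(y')^+\|^2\le\Big(1-\frac1n\Big)cr^2+c\Big(\frac{10}3\eta rs+15\eta^2\sigma^2\Big).
$$

Adding (9), using (8), and maximizing over $r$, we conclude that

$$
B_k+S_k-(1-\delta)S_{k-1}\le\frac{3s}2\cdot\frac rn-\frac3{20\eta}\Big(\frac rn\Big)^2+\frac94\eta s^2\le\frac{15}4\eta s^2+\frac94\eta s^2=6\eta s^2 .\qquad∎
$$

### 3.3 Main Result and Complexity

**Theorem 3 (Convergence of Algorithm 1).** *Assume (2). Then (3) holds for all $k\ge1$:*

- *(a) with $N=3\sigma_Q^2\le3\rho_Q\tilde\sigma^2$, if every $g_k$ is unbiased given the past;*
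- *(b) with $N=9\sigma^2\le9\rho_Q\tilde\sigma^2$, in all cases.*

**Proof.** In case (a), $B_k=0$; divide the inequality of Proposition 1 by $\Gamma_k$ and sum. In case (b), adding Lemma 2 to Proposition 1 gives

$$
T_k+S_k\le(1-\delta_k)(T_{k-1}+S_{k-1})+\frac{9\sigma^2\eta_k}n .
$$

We conclude in the same way, since $S_0=0$ and $S_k\ge0$. ∎

The complexity bounds follow by choosing the step sizes. The short calculations are in Appendix C.

**Corollary 4 (Strongly convex case, without restart).** *Let $\gamma_0=\mu>0$ and fix an integer $k_0\ge0$. Take $\eta_k=3n\delta_k^2/(5\mu)$, where*

$$
\frac1{\delta_k}=\frac1{\bar\delta}+\frac{\max(k-k_0,0)}2\qquad\text{and}\qquad\bar\delta=\min\left(\frac1{3n},\sqrt{\frac{5\mu}{9nL_Q}}\right).
$$

*Then, for $k>k_0$,*

$$
\mathbb E[F(\tilde x_k)-F^\star]\le2\exp(-\bar\delta k_0)\big(F(x_0)-F^\star\big)+\frac{22\sigma^2}{\mu(k-k_0)} .
$$

Running $k$ iterations costs $n+3k$ oracle calls in expectation. Making each term at most $\varepsilon/2$ therefore recovers the complexity announced by Kulunchakov and Mairal (2020),

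$$
O\left(\Big(n+\sqrt{\frac{nL_Q}\mu}\Big)\log\frac{F(x_0)-F^\star}\varepsilon\right)+O\left(\frac{\rho_Q\tilde\sigma^2}{\mu\varepsilon}\right).
$$

**Corollary 5 (Convex case).** *Let $\mu=0$, $0<\eta\le1/(3L_Q)$, $\gamma_0=1/\eta$, and $\eta_k=\min(\eta,1/(15n\gamma_k))$. For $K\ge6n\log(15n)$,*

$$
\mathbb E[F(\tilde x_K)-F^\star]\le\frac{10n}{K^2}\Big(F(x_0)-F^\star+\frac{\|x_0-x^\star\|^2}{2\eta}\Big)+\frac{9\sigma^2\eta K}n .
$$

## 4. Discussion

Proposition 1 replaces the following parts of Kulunchakov and Mairal (2020): the construction of the estimate sequence, Lemma 11, the recursion for the minimum value in the proof of Theorem 12, Proposition 16, Lemma 17, and the induction of Theorem 18. Lemma 2 has no counterpart there, and is needed only when the anchor gradient is noisy.

The simplest related analyses we know prove less general statements, for other algorithms. Kovalev et al. (2020) use five lemmas and a three-term Lyapunov function, with $\psi=0$, $\mu>0$, constant parameters and exact gradients. Qian et al. (2021) keep this structure and add a regularizer and general sampling. Li (2021) already uses a two-term function of the same form as $T_k$, but assumes $\psi=0$ and exact gradients, and treats $\mu=0$ and $\mu>0$ in separate theorems.

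Our saving comes from (5). The updates of $x_k$ and $v_k$ become a single step, so they need no separate inequalities, and there is no Young parameter to tune. Strong convexity enters only through two convexity inequalities.

The individual tools are not new:

- Using the proximal inequality at a convex combination is familiar from deterministic acceleration (Tseng, 2008; Chambolle and Dossal, 2015). Homotheties are central in Doikov and Nesterov (2020), and Wilson et al. (2021) relate estimate sequences to Lyapunov functions.
- Cancelling the variance against $D$ is due to Allen-Zhu (2017). The comparison point $P(y)$ appears in Xiao and Zhang (2014). Kulunchakov and Mairal (2020) use both.
- Non-expansiveness of over-relaxed proximal gradient steps belongs to the theory of averaged operators (Combettes and Yamada, 2015). Comparing two runs with common indices is the stability technique of Hardt et al. (2016).

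We have not determined the best constant in Theorem 3(b). By Appendix B, it lies between $10/3$ and $9$.

## Appendix A. Standard Facts

Let $\phi$ be convex and $M$-smooth on $\mathbb R^p$.

**(F1)** For all $a,a'$ (Nesterov, 2004, Theorem 2.1.5),

$$
\frac1{2M}\|\nabla\phi(a)-\nabla\phi(a')\|^2\le\phi(a)-\phi(a')-\langle\nabla\phi(a'),a-a'\rangle\le\frac M2\|a-a'\|^2 .
$$

**(F2)** The map $I-t\nabla\phi$ is non-expansive for $0\le t\le2/M$. To see this, add the left inequality of (F1) to its version with $a$ and $a'$ exchanged, and expand the square.

**(F3)** We have $x=\operatorname{Prox}_{\eta\psi}[a]$ if and only if $(a-x)/\eta\in\partial\psi(x)$ (Moreau, 1965). For two such pairs, monotonicity of $\partial\psi$ gives $\|x-x'\|^2\le\langle x-x',a-a'\rangle$. Hence $\operatorname{Prox}_{\eta\psi}$ and $2\operatorname{Prox}_{\eta\psi}-I$ are non-expansive.

## Appendix B. Necessity of the Two Corrections

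All examples are on $\mathbb R$, with $\psi=0$, $\mu=0$ and $x^\star=0$. Adding an inactive coordinate makes $0$ the exact strong convexity modulus.

### B.1 The Anchor Cannot Be Replaced by the Last Iterate

Take $f_i(x)=x^2/2$, uniform sampling, and $\gamma_0=1/(5n)$. Any step sizes $\eta_k\le1/3$ satisfy (2).

*With noise.* Let $x_0=0$ and $\eta_1=1/3$, and add an independent random sign to each oracle answer, so that $\tilde\sigma=1$. Then $x_1=-g_1/3$ and $\mathbb EF(x_1)=(2+1/n)/18>1/9$. The right side of (3) is $N/(3n)$. So the version with $x_k$ fails for every $N$ independent of $n$.

*Without noise.* Let $x_0=1$, $\eta_1=\dots=\eta_{100}=1/75$ and $\eta_{101}=1/3$, and let $n\to\infty$. With probability tending to one, no refresh occurs, so that $w=1$ and $g=y$ throughout. By (4), $\alpha$ tends to $1/15$ in the first 100 iterations and to $1/3$ in the last.

In the limit, the first 100 iterations share one homothety $H$, and each maps $y$ to $y^+=\frac{44}{45}y$. Hence $H(v_{100})=(44/45)^{100}<1/5$. The last iteration multiplies the ratio of the homothety by five, which gives

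$$
y_{100}=1+5\big((44/45)^{100}-1\big)<-3\qquad\text{and}\qquad x_{101}=\tfrac23y_{100}<-2 .
$$

Thus $\liminf_n\mathbb EF(x_{101})\ge2$, whereas the right side of (3) tends to $1/2$.

### B.2 The Bias Changes the Noise Constant

Take $f_i=0$, with smoothness constants chosen so that $L_Q=1$, and let $x_0=0$. Each call to component $i$ returns $\sigma_i$ times an independent random sign. Choose

$$
\gamma_t=\delta_t=\frac1{t+3n}\qquad\text{and}\qquad\eta_t=\frac{3n}5\delta_t .
$$

These parameters satisfy Step 1 and (2), and Step 5 becomes $v_k=v_{k-1}-g_k$. Since $\Gamma_t=\gamma_t/\gamma_0$, inequality (3) reduces to $\mathbb Ev_k^2\le\frac65Nk$.

Iterations $t$ and $t'$ use the same stored gradient with probability $(1-1/n)^{|t-t'|}$. Therefore,

$$
\frac{\mathbb Ev_k^2}k=2\sigma_Q^2+\frac{\bar\sigma^2}{nk}\sum_{t,t'=1}^k\Big(1-\frac1n\Big)^{|t-t'|}\ \xrightarrow[k\to\infty]{}\ 2\sigma_Q^2+\Big(2-\frac1n\Big)\bar\sigma^2 ,
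$$

and (3) forces

$$
N\ge\frac53\sigma_Q^2+\frac56\Big(2-\frac1n\Big)\bar\sigma^2 . \tag{10}
$$

For uniform sampling and $\sigma_i=\tilde\sigma$, the right side equals $(\frac{10}3-\frac5{6n})\tilde\sigma^2$. This exceeds $3\tilde\sigma^2$ as soon as $n\ge3$.

Inequality (10) also shows that $\sigma^2$ is the right measure of noise, up to a numerical factor. This matters because Kulunchakov and Mairal (2020) use $\tilde\sigma^2$ both for a common variance bound (their Section 2.3) and for $\sigma_Q^2$ (their Section 3.2). Theorem 3(a) covers both readings. Under the second reading, no absolute constant works once the bias is present. Indeed, take $q_1=1/2$ with the other $q_i$ equal, $\sigma_1=1$, and the other $\sigma_i=0$. Then $\rho_Q\sigma_Q^2\le4/n^2$, while (10) requires $N\ge5/(6n)$.

## Appendix C. Proofs of the Corollaries

### C.1 Proof of Corollary 4

Here $\gamma_k=\mu$, and (2) is equivalent to $\delta_k\le\bar\delta$. With $N=9\sigma^2$, the noise term $U_k$ of (3) satisfies $U_0=0$ and

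$$
U_k=(1-\delta_k)U_{k-1}+C\delta_k^2,\qquad\text{where}\qquad C=\frac{27\sigma^2}{5\mu}.
$$

We have $\delta_{k-1}\le\delta_k/(1-\delta_k/2)$ and $1-\delta_k\le(1-\delta_k/2)^2$, so $(1-\delta_k)\delta_{k-1}\le\delta_k-\delta_k^2/2$. By induction, $U_k\le2C\delta_k$, which is at most $4C/(k-k_0)$ for $k>k_0$. Finally, $\Gamma_k\le\exp(-\bar\delta k_0)$, and $T_0\le2(F(x_0)-F^\star)$ by strong convexity. ∎

### C.2 Proof of Corollary 5

Here $\gamma_k=\Gamma_k/\eta$ and $\delta_k=\min\big(\sqrt{5\Gamma_k/(3n)},\,1/(3n)\big)$. If $\Gamma_k>1/(15n)$, then $\delta_t=1/(3n)$ for all $t\le k$, which forces $k<3n\log(15n)$. Hence, for every $k\ge K/2$,

$$
\frac1{\sqrt{\Gamma_k}}-\frac1{\sqrt{\Gamma_{k-1}}}=\frac{1-\sqrt{1-\delta_k}}{\sqrt{\Gamma_k}}\ge\frac{\delta_k}{2\sqrt{\Gamma_k}}=\frac12\sqrt{\frac5{3n}} .
$$

Summing over $K/2\le k\le K$ gives $\Gamma_K\le48n/(5K^2)\le10n/K^2$. Theorem 3(b) and the bound $\Gamma_K\sum_{t\le K}\eta_t/\Gamma_t\le\eta K$ complete the proof. ∎

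## References

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In *STOC*, 2017.

R. Babanezhad, M. O. Ahmed, A. Virani, M. Schmidt, J. Konečný, and S. Sallinen. Stop wasting my gradients: Practical SVRG. In *NIPS*, 2015. arXiv:1511.01942.

A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *Journal of Optimization Theory and Applications*, 166(3), 2015.

P. L. Combettes and I. Yamada. Compositions and convex combinations of averaged nonexpansive operators. *Journal of Mathematical Analysis and Applications*, 425(1), 2015.

N. Doikov and Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM Journal on Optimization*, 30(4), 2020.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

P. Joulani, A. Raj, A. György, and C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. In *ICML*, 2020.

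D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In *ALT*, 2020. arXiv:1901.08689.

A. Kulunchakov and J. Mairal. Estimate sequences for stochastic composite optimization: Variance reduction, acceleration, and robustness to noise. *Journal of Machine Learning Research*, 21(155):1–52, 2020. arXiv:1901.08788.

G. Lan, Z. Li, and Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. In *NeurIPS*, 2019. arXiv:1905.12412.

Z. Li. ANITA: An optimal loopless accelerated variance-reduced gradient method. arXiv:2103.11333, 2021.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2004.

X. Qian, Z. Qu, and P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. *Journal of Machine Learning Research*, 22(112), 2021. arXiv:1906.01481.

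P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

A. C. Wilson, B. Recht, and M. I. Jordan. A Lyapunov analysis of accelerated methods in optimization. *Journal of Machine Learning Research*, 22(113), 2021.

L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4):2057–2075, 2014.

K. Zhou, F. Shang, and J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. In *ICML*, 2018. arXiv:1806.11027.
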